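# Memory-Optimal Streaming Sliced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming sliced Wasserstein estimator of Nguyen (2025) approximates $SW_p^p$ to additive error $\epsilon$ in one pass, using about $\epsilon^{-3}+d\epsilon^{-2}$ words. We determine how much memory this task requires. For every fixed dimension $d\ge2$ and order $p\ge1$, the answer is
$$\epsilon^{-d/(d+\gamma)}\ \text{bits},\qquad \gamma=\min\{1,\,p-\tfrac12\},$$
up to logarithmic factors. The optimal memory is thus sublinear in $1/\epsilon$, and its exponent has a transition at $p=3/2$. Our estimator keeps one coreset per stream and corrects its error with counters placed at random directions, windows and resolutions. A variant whose constants do not depend on the dimension uses $\widetilde{\mathcal O}(d/\epsilon)$ words. The matching lower bound applies to every randomized one-pass algorithm that accepts its samples in arbitrary order.

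## 1. Introduction

The sliced Wasserstein (SW) distance (Rabin et al., 2012; Bonneel et al., 2015) compares two distributions by averaging the transport costs between their one-dimensional projections. Each cost is computed by sorting. On bounded sets, $n$ samples determine the average to accuracy $n^{-1/2}$ in any dimension. Sorting, however, needs the whole sample in memory.

Nguyen (2025) removed this requirement with Stream-SW, which keeps a quantile sketch of size $k$ along each of $L$ random directions. Theorem 1 of that paper bounds the expected error by
$$c_{p,R}\min\{k,\sqrt L,\sqrt n,\sqrt m\}^{-1},$$
where $n,m$ are the sample sizes and $R$ bounds the size of the supports. The memory is $\mathcal O(L(k+\log(n/k)+d))$ words, so error $\epsilon$ costs $\widetilde{\mathcal O}(\epsilon^{-3}+d\epsilon^{-2})$ words.

The closest later work is that of Vauthier et al. (2026), who estimate $SW_1$ and $SW_2^2$ without bias from values of projected cumulative distribution functions (CDFs) at random points. When the range of the data is known, these values are streaming counters, and the Monte Carlo rate gives $\mathcal O(d\epsilon^{-2})$ words. Akbari et al. (2026) compress a fixed set of slices offline. Control variates (Nguyen & Ho, 2024; Leluc et al., 2024; Douzal et al., 2026) reduce the number of directions when the full sample is available. We know of no earlier memory lower bound for estimating $SW_p^p$ itself. This leaves the question: *how much memory does streaming SW need?*

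We answer it up to logarithmic factors, through three contributions.

1. We write the one-dimensional cost $W_p^p$, for any $p\ge1$, as a weighted sum of quadratic costs localized to windows. Each local cost can be recovered stably from a coreset and a few block sums of the CDFs.

2. We combine these local estimates into a multilevel estimator. With $\widetilde{\mathcal O}(dk)$ words, its error is $\widetilde{\mathcal O}(k^{-1})$ uniformly in $d$, and $\widetilde{\mathcal O}(k^{-1-\gamma/d})$ for fixed $d$ (Theorem 1). This holds for every slicing distribution, with no regularity assumption on the data.

3. We prove that every algorithm with $S$ bits has worst-case error $\Omega(S^{-1-\gamma/d})$ (Theorem 2).

| Method | Order | Memory for error $\epsilon$, up to logarithms |
|---|---|---|
| Stream-SW (Nguyen, 2025) | $p\ge1$ | $\epsilon^{-3}+d\epsilon^{-2}$ |
| CDF counters (Vauthier et al., 2026) | $p\in\{1,2\}$ | $d\epsilon^{-2}$ |
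| Theorem 1(i) | $p\ge1$ | $d\epsilon^{-1}$ |
| Theorems 1(ii) and 2, fixed $d$ | $1\le p\le3/2$ | $\epsilon^{-d/(d+p-1/2)}$, optimal |
| Theorems 1(ii) and 2, fixed $d$ | $p\ge3/2$ | $\epsilon^{-d/(d+1)}$, optimal |

For example, with three-dimensional point clouds and $p=2$, the memory falls from $\epsilon^{-3}$ to $\epsilon^{-3/4}$.

**Organization.** Section 2 fixes the model and lists the results we quote. Section 3 builds the estimator and states both bounds. Section 4 discusses what remains open. All proofs are in Appendix A.

**Notations.** We write $\mathbb B_R$ for the closed Euclidean ball of radius $R$ about the origin of $\mathbb R^d$, and $[U]=\{1,\dots,U\}$. The image of $\mu$ under $x\mapsto\theta^\top x$ is $\theta\sharp\mu$. For a vector $v$, let $\|v\|_\Sigma=\max_l|\sum_{i\le l}v_i|$. Throughout,
$$\gamma=\min\{1,p-\tfrac12\},\qquad \kappa=\gamma-\tfrac12=\min\{\tfrac12,p-1\}.$$
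Constants may change from line to line, and subscripts show what they depend on. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

## 2. Preliminaries

**One-dimensional Wasserstein distance.** If $\alpha,\beta$ have CDFs $F,G$, then $W_p^p(\alpha,\beta)=\int_0^1|F^{-1}-G^{-1}|^p\,dq$ and $W_1(\alpha,\beta)=\int|F-G|\,dt$. For distributions on $[-1,1]$, the mean value theorem gives
$$|W_p^p(\alpha,\beta)-W_p^p(\alpha',\beta')|\le p2^{p-1}\big(W_1(\alpha,\alpha')+W_1(\beta,\beta')\big).\tag{1}$$

**Sliced Wasserstein distance.** For a slicing distribution $\sigma$ on $\mathbb S^{d-1}$,
$$SW_p^p(\mu,\nu)=\mathbb E_{\theta\sim\sigma}\,W_p^p(\theta\sharp\mu,\theta\sharp\nu).$$
We denote the average over $L$ independent directions by $\widehat{SW}{}_p^p(\mu,\nu;L)$.

**Streaming model.** Points $x_1,\dots,x_n,y_1,\dots,y_m\in\mathbb B_R$, with empirical measures $\mu_n,\nu_m$, arrive once each and are labelled by their stream. The radius $R$ is known. (A set of diameter $R$ can be moved into $\mathbb B_R$ by subtracting one of its points.) As in Nguyen (2025), the order is arbitrary. It may be random and may depend on the samples and their distributions, but not on the algorithm's coins.

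Memory is the size of the state kept between arrivals. For a sketch with size parameter $k$, a *word* has $\mathcal O(\log(dk(n+m)))$ bits. Our upper bounds count all stored randomness. Our lower bound holds even if the algorithm knows $n$, $m$ and the current time, and has a free random string.

**Quoted results.** Besides textbook inequalities, we use three theorems.

* *Spanning paths* (Chazelle & Welzl, 1989; Welzl, 1992). For $d\ge2$, any $K$ points of $\mathbb R^d$ can be ordered so that every halfspace separates at most $C_dK^{1-1/d}$ consecutive pairs.
* *Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* (Massart, 1990). The empirical CDF $F_k$ of $k$ independent draws from $F$ satisfies $\mathbb P(\|F_k-F\|_\infty>t)\le2e^{-2kt^2}$. Hence $\mathbb E\|F_k-F\|_\infty^2\le1/k$.
* *Convex concentration* (Talagrand, 1995). Let $f$ be convex and $\Lambda$-Lipschitz on $[-1,1]^N$ for the Euclidean norm, and let $a$ be uniform on $\{\pm1\}^N$. Then $\mathbb P(|f(a)-\operatorname{med}f|\ge t)\le4e^{-t^2/(16\Lambda^2)}$.

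## 3. Memory-Optimal Streaming Sliced Optimal Transport

By scaling, we take $R=1$ except in the theorems and the corollary. Fix $k=2^B$ with $B\ge1$, and put $U=k^2$.

### 3.1 Streaming Coresets

The first part of the sketch is a weighted subset of each stream, shared by all directions. The simplest choice is the *sampling coreset*, the empirical measure of $k$ independent uniform draws from the stream. It is maintained by overwriting each of $k$ slots with the $i$-th point, independently with probability $1/i$.

In fixed dimension one can do better. For probability measures $\alpha,\alpha'$ on $\mathbb B_1$, let
$$D_0(\alpha,\alpha')=\sup_{\theta,t}\big|(\alpha-\alpha')\{x:\theta^\top x<t\}\big|,\qquad D_1(\alpha,\alpha')=\sup_{\theta,t}\Big|\int(t-\theta^\top x)_+\,d(\alpha-\alpha')\Big|,$$
where $\theta\in\mathbb B_1$ and $t\in\mathbb R$.

**Proposition 1 (geometric coreset).** *Let $d\ge2$. A deterministic one-pass algorithm stores $\mathcal O(k\log(2n))$ input points, with one word per weight, and returns a probability measure $\mu'$ on these points such that*
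$$D_j(\mu_n,\mu')\le C_d\,k^{-\frac12-\frac{2j+1}{2d}}\sqrt{\log k}\,\log(2n),\qquad j=0,1.$$

This proposition is essentially known. The method comes from zonoid approximation (Bourgain & Lindenstrauss, 1988; Matoušek, 1996). Siegel (2025) obtains such simultaneous rates offline without logarithms, and Li et al. (2023) use related coresets in streams. Appendix A.1 proves the form we need.

### 3.2 One-Dimensional Transport from Window Sums

Represent a distribution $\alpha$ on $\{0,\dots,U\}$ by the vector $F_i=\alpha\{x<i\}$, $i\in[U]$. For $r\in[2U]$ and $s\in\{-2U,\dots,U-1\}$, define the *window*
$$I(s,r)=\{s+1,\dots,s+r\}\cap[U].$$
Let $F_I$ be the restriction of $F$ to $I$. For $f,g\in\mathbb R^I$, set
$$\Psi(f,g)=\sum_{i,j\in I}\Big(|f_i-g_j|-\tfrac12|f_i-f_j|-\tfrac12|g_i-g_j|\Big),$$
which is zero if $I$ is empty. On the full window, $\Psi$ is a discrete form of the CDF formula for $W_2^2$ (Bobkov & Ledoux, 2019, Theorem 2.11). Smaller windows give every other order.

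**Proposition 2.** *For every $p\ge1$ there are explicit real numbers $\lambda_1,\dots,\lambda_{2U}$ with $|\lambda_r|\le C_pr^{p-4}$ such that, for all distributions $\alpha,\beta$ on $\{0,\dots,U\}$ with vectors $F,G$,*
$$W_p^p(\alpha,\beta)=\sum_{r=1}^{2U}\lambda_r\sum_{s=-2U}^{U-1}\Psi\big(F_{I(s,r)},G_{I(s,r)}\big).$$

Appendix A.2 contains the proof.

**Reconstruction from block sums.** At *level* $b\ge0$, cut $I=I(s,r)$ into consecutive blocks of length $\lceil r2^{-b}\rceil$, the last possibly shorter. There are at most $2^b$ blocks. Let $P_b$ replace each coordinate of a vector by the average over its block.

Let $\operatorname{Iso}(u)$ be the isotonic regression of $u$. It is the vector of increments of the greatest convex minorant of $0,u_1,u_1+u_2,\dots$. Given a nondecreasing approximation $f'$ of a nondecreasing vector $f$, define
$$f^{(-1)}=f',\qquad f^{(b)}=\operatorname{Iso}\big(f'+P_b(f-f')\big)\quad(b\ge0).\tag{2}$$
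Computing $f^{(b)}$ requires only $f'$ and the block sums of $f$.

**Proposition 3.** *Let $f,f',g,g'\in\mathbb R^{I(s,r)}$ be nondecreasing. For every $b\ge-1$,*
$$\big|\Psi(f^{(b)},g^{(b)})-\Psi(f,g)\big|\le12r\sum_{v=f-f',\ g-g'}\min\big\{r2^{-b}\|v\|_\infty,\ \|v\|_\Sigma\big\}.$$

Appendix A.3 contains the proof. The bound contains the *product* of the coreset error and the resolution $2^{-b}$, and this product is the source of the improvement.

### 3.3 Multilevel Streaming Sliced Wasserstein

For $\theta,x\in\mathbb B_1$, let $\pi_\theta(x)=\lfloor U(1+\theta^\top x)/2\rfloor\in\{0,\dots,U\}$. Given coresets $\mu',\nu'$, let $F_\theta,G_\theta,F'_\theta,G'_\theta$ be the vectors that represent the images of $\mu_n,\nu_m,\mu',\nu'$ under $\pi_\theta$.

Put $H=\sum_{r=1}^{2U}1/r$. A *probe* $\xi=(\theta,r,s)$ has three independent components: a direction $\theta\sim\sigma$, a length $r\in[2U]$ drawn with probability $1/(rH)$, and a shift $s$ uniform on $\{-2U,\dots,U-1\}$. Let $f,g,f',g'$ be the restrictions of the four vectors to $I(s,r)$, and set
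$$Z_b(\xi)=w_r\,\Psi(f^{(b)},g^{(b)}),\qquad w_r=(2/U)^p\,3UH\,r\lambda_r.$$

**Definition 1.** Before the stream begins, draw independent probes $\xi_{b,j}$ for $0\le b\le B$ and $1\le j\le k2^{-b}$. During the stream, maintain the coresets $\mu',\nu'$. For each probe $\xi_{b,j}$, also maintain the block sums of $nf$ and $mg$ at level $b$ and, if $b\ge1$, at level $b-1$. The *multilevel estimator* is
$$\mathcal E_k=\widehat{SW}{}_p^p(\mu',\nu';k^3)+\sum_{b=0}^B\frac{2^b}{k}\sum_{j=1}^{k2^{-b}}\big(Z_b(\xi_{b,j})-Z_{b-1}(\xi_{b,j})\big).$$

Each block sum is an integer counter. An arriving point $x$ increases it by the number of indices $i$ in the block with $i>\pi_\theta(x)$. The $k^3$ directions in the first term are drawn one at a time after the stream ends, so they are never stored together.

For $0<h\le1$, measure the quality of the coresets by
$$\Delta_h(\theta)=\sum_{v=F_\theta-F'_\theta,\ G_\theta-G'_\theta}\max\Big\{\|v\|_\infty,\frac{\|v\|_\Sigma}{hU}\Big\}.$$

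**Proposition 4.** *Fix the streams and the coresets, and let $\sigma$ be any distribution on $\mathbb B_1$. For every $p\ge1$ and $0<h\le1$,*
$$\mathbb E\big|\mathcal E_k-SW_p^p(\mu_n,\nu_m)\big|\le C_p\frac{h^{\kappa}\log^{3/2}k}{\sqrt k}\big(\mathbb E_\theta\Delta_h(\theta)^2\big)^{1/2}+C_pk^{-3/2}.$$

Appendix A.4 contains the proof. To obtain a finite state, we truncate every coordinate of each input point and each direction toward zero, to a multiple of $1/(dU)$. The next theorem includes this step.

**Theorem 1.** *Let $d\ge2$ and $p\ge1$, let $\sigma$ be any slicing distribution, and let $k\ge2$ be a power of two. The following hold for all streams in $\mathbb B_R$, in any order.*

*(i) With sampling coresets, the estimator stores $\mathcal O(k(d+\log k))$ words, and*
$$\mathbb E\big|\mathcal E_k-SW_p^p(\mu_n,\nu_m)\big|\le C_pR^p\,k^{-1}\log^{3/2}k.$$

*(ii) With geometric coresets, it stores $\mathcal O(k(d\log(n+m)+\log k))$ words, and*
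$$\mathbb E\big|\mathcal E_k-SW_p^p(\mu_n,\nu_m)\big|\le C_{p,d}R^p\,k^{-1-\gamma/d}\log^2k\,\log(n+m).$$

*If the points are i.i.d. samples from distributions $\mu,\nu$ on $\mathbb B_R$, both bounds hold for the target $SW_p^p(\mu,\nu)$ after adding $C_pR^p\min\{n,m\}^{-1/2}$.*

Appendix A.5 contains the proof.

**Computational complexities.** There are fewer than $2k$ probes, which take $\mathcal O(dk)$ words. Each level has $\mathcal O(k)$ counters, and each counter is at most $U(n+m)$. Adding the coresets gives the memory bounds of Theorem 1. The stored state does not depend on $p$, so the order can be chosen at query time.

In version (i), an arrival costs $\mathcal O(k(d+\log k))$ operations, and a query takes time polynomial in $k$ and $d$. Version (ii) also performs the reduction step of Proposition 1, whose running time we do not optimize.

### 3.4 A Matching Lower Bound

**Theorem 2.** *Let $d\ge2$ and $p\ge1$, and let $\sigma$ be uniform. For all $n,m,S\ge1$ and every randomized one-pass algorithm with $S$ bits of memory, there are distributions $\mu,\nu$ on $\mathbb B_R$ and an ordering of their i.i.d. samples for which the output $\mathcal E$ satisfies*
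$$\mathbb E\big|\mathcal E-SW_p^p(\mu,\nu)\big|\ge c_{p,d}R^p\Big(S^{-1-\gamma/d}+\min\{n,m\}^{-1/2}\Big).$$
*The ordering can be chosen so that all samples from $\mu$ precede all samples from $\nu$.*

Appendix A.6 contains the proof. The second term is the usual statistical error. For the first, an initial segment of the stream hides one sign at each site of a grid of spacing $h$. Later points make the transport cost sensitive to a few randomly marked sites. For $p\ge3/2$ we mark one site, and for $p<3/2$ we mark about $1/h$ sites. This explains the transition.

The information argument follows the pattern of one-way lower bounds for indexing and gap Hamming distance (Kremer et al., 1999; Indyk & Woodruff, 2003). High-order finite differences, which we use to hide the signs, were used for halfspace discrepancy by Chazelle et al. (1995). The exponent $d/(d+1)$ also governs coresets for the geometric median (Afshani & Schwiegelshohn, 2024).

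**Corollary 1.** *Let $d\ge2$, $p\ge1$ and $0<\epsilon\le1/2$. Let $\sigma$ be uniform and $n,m\ge C_p\epsilon^{-2}$. Let $S^*$ be the least positive number of bits with which a one-pass algorithm attains worst-case expected error $\epsilon R^p$. For either target, $SW_p^p(\mu_n,\nu_m)$ or $SW_p^p(\mu,\nu)$,*
$$c_{p,d}\,\epsilon^{-d/(d+\gamma)}\le S^*\le C_{p,d}\,\epsilon^{-d/(d+\gamma)}\log^5(n+m).$$

Appendix A.7 contains the proof. Since $d/(d+\gamma)\to1$ as $d\to\infty$, no power of $1/\epsilon$ smaller than the one from Theorem 1(i) is valid in all dimensions.

## 4. Conclusion

For bounded data in arbitrary order and fixed dimension, the best error for estimating $SW_p^p$ with $S$ bits is $S^{-1-\gamma/d}+\min\{n,m\}^{-1/2}$, up to logarithms. The exact logarithmic factors and the optimal joint dependence on $d$ and $\epsilon$ remain open. The lower bound uses the order of the stream and does not cover random order. Unlike Stream-SW, our estimator needs $R$ in advance, and its guarantee concerns the transport cost rather than the transport maps. We have not evaluated it experimentally.

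## References

* Afshani, P. and Schwiegelshohn, C. Optimal coresets for low-dimensional geometric median. *ICML*, 2024.
* Akbari, E., Liu, J., Hamm, K., and Kolouri, S. Sliced Wasserstein sketches with error certificates. arXiv:2610.20788, 2026.
* Bentley, J. L. and Saxe, J. B. Decomposable searching problems I. *J. Algorithms*, 1980.
* Bobkov, S. and Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS*, 2019.
* Bonneel, N., Rabin, J., Peyré, G., and Pfister, H. Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vis.*, 2015.
* Bourgain, J. and Lindenstrauss, J. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.*, 1988.
* Chazelle, B., Matoušek, J., and Sharir, M. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 1995.
* Chazelle, B. and Welzl, E. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
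* Douzal, A., Dieuleveut, A., and Scornet, E. Computationally efficient minimax estimation of sliced Wasserstein distances. arXiv:2612.26989, 2026.
* Giles, M. B. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
* Heinrich, S. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
* Indyk, P. and Woodruff, D. Tight lower bounds for the distinct elements problem. *FOCS*, 2003.
* Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
* Leluc, R., Dieuleveut, A., Portier, F., Segers, J., and Zhuman, A. Sliced-Wasserstein estimation with spherical harmonics as control variates. *ICML*, 2024.
* Li, Y., Lin, H., and Woodruff, D. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023.
* Marshall, A. W. Discussion of Barlow and van Zwet's paper. *Nonparametric Techniques in Statistical Inference*, 1970.
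* Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
* Matoušek, J. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
* Nguyen, K. Streaming sliced optimal transport. arXiv:2505.06835, 2025; *ICML*, 2026.
* Nguyen, K. and Ho, N. Sliced Wasserstein estimation with control variates. *ICLR*, 2024.
* Rabin, J., Peyré, G., Delon, J., and Bernot, M. Wasserstein barycenter and its application to texture mixing. *SSVM*, 2012.
* Siegel, J. W. Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constr. Approx.*, 2025.
* Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
* Vauthier, C., Mérigot, Q., and Korba, A. Highly data parallelizable estimation of the sliced-Wasserstein distance using cumulative distribution functions. arXiv:2606.30310, 2026.
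* Welzl, E. On spanning trees with low crossing numbers. *Data Structures and Efficient Algorithms*, 1992.

---

# Supplement to "Memory-Optimal Streaming Sliced Optimal Transport"

## A. Proofs

Throughout, $R=1$.

### A.1 Proof of Proposition 1

Constants in this proof depend on $d$. Put $\delta_j=k^{-1/2-(2j+1)/(2d)}\sqrt{\log k}$, and note that $k^{-2}\le C\delta_j$.

**Reduction.** We claim that a probability measure with at most $2k$ atoms can be replaced by one supported on at most $k$ of them, with weights in $k^{-3}\mathbb Z$, at a cost of at most $C\delta_j$ in $D_j$ for $j=0,1$. If $k$ is below a constant depending on $d$, a single atom suffices. Assume therefore that $k$ is large.

Suppose there are $K$ atoms, with $k<K\le2k$. At least $K/2$ of them have weight at most $2/K$. Order these light atoms by the spanning path theorem. For a coordinate vector $\theta$, the length of the projected path is the integral over $t\in[-1,1]$ of the number of consecutive pairs separated by $\{\theta^\top x<t\}$. Summing over coordinates shows that the path has length at most $Ck^{1-1/d}$.

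Cut the path into groups of $d+2$ consecutive atoms, ignoring a remainder. There are at least $K/(4(d+2))$ groups. By Markov's inequality, at least half of them have diameter at most $Ck^{-1/d}$. Call these groups *short*.

Consider a short group with atoms $v_i$ and weights $w_i>0$. Choose $u\ne0$ with $\sum u_i=0$ and $\sum u_iv_i=0$. The set $\{s:w+su\ge0\}$ is an interval $[s_-,s_+]$ with $s_-<0<s_+$. Replace $w$ by $w+su$, where $s\in\{s_-,s_+\}$ is random with mean zero, independently across groups. This removes at least one atom from the group. The change $\tau$ in the measure has expectation zero, has total variation at most $C/k$, and annihilates affine functions.

Fix $(\theta,t)$, and let $\phi_0(x)=\mathbf 1\{\theta^\top x<t\}$ and $\phi_1(x)=(t-\theta^\top x)_+$. If the halfspace does not split a group, both functions agree with affine functions on it, so $\int\phi_j\,d\tau=0$. At most $Ck^{1-1/d}$ groups are split. For each split short group, $|\int\phi_j\,d\tau|\le Ck^{-1-j/d}$, because $\tau$ has mass zero and $\phi_1$ is 1-Lipschitz. By Hoeffding's inequality, for any fixed $A$, the total change in $\int\phi_j$ exceeds $C_A\delta_j$ with probability at most $2k^{-A}$.

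For $j=0$, take a union bound over the at most $(K+1)^{d+1}$ subsets of atoms cut out by halfspaces. For $j=1$, the change vanishes when $|t|>1$ and is Lipschitz in $(\theta,t)$ with an absolute constant. So a union bound over a $k^{-2}$-net of $\mathbb B_1\times[-1,1]$ suffices. For $A$ large, some outcome therefore costs at most $C\delta_j$ in $D_j$ for both $j$.

This step removes at least $k/(8(d+2))$ atoms, so $\mathcal O(d)$ repetitions leave at most $k$. Finally, round the weights to multiples of $k^{-3}$ with sum one. This costs $\mathcal O(k^{-2})$ in both distances and proves the claim. There are finitely many candidate measures, so a valid one can be selected deterministically.

**Streaming.** We use merge-and-reduce (Bentley & Saxe, 1980). Keep at most one summary for each block size $2^i$. When two summaries have the same block size, average them and apply the reduction. Each $D_j$ is a seminorm of the difference of its arguments. By induction, a summary of $2^i$ points therefore has error at most $Ci\delta_j$. Return the mixture of the at most $1+\log_2n$ summaries, weighted by block size. ∎

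### A.2 Proof of Proposition 2

For $q\in(0,1)$, let $e_i(q)=\mathbf 1\{F_i<q\}-\mathbf 1\{G_i<q\}$. The $q$-quantile of $\alpha$ is at least $i$ exactly when $F_i<q$. Thus $e(q)$ is, up to sign, the indicator of an integer interval whose length $u(q)$ is the distance between the two $q$-quantiles.

For $x,y\in[0,1]$,
$$\int_0^1\mathbf 1\{x<q\}\mathbf 1\{y<q\}\,dq=1-\frac{x+y}2-\frac{|x-y|}2.$$
Expanding the product $e_ie_j$ gives, for each window $I$,
$$\int_0^1\sum_{i,j\in I}e_ie_j\,dq=\Psi(F_I,G_I).\tag{3}$$

Let $\rho(x)=\frac12(|x+1|^p-2|x|^p+|x-1|^p)$. For integers $u\ge0$ we have $\sum_{i,j\in[u]}\rho(|i-j|)=u^p$. Indeed, the two sides agree at $u=0,1$ and have the same second difference $2\rho(u)$ at each $u\ge1$. Hence
$$W_p^p(\alpha,\beta)=\int_0^1\sum_{i,j\in[U]}\rho(|i-j|)\,e_ie_j\,dq.\tag{4}$$

We expand $\rho$ in triangular functions, as in Pólya's criterion. Fix a $C^2$ function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\tilde\rho(x)=\rho(x)\chi(x/U)$ and
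$$\lambda_r=\tilde\rho(r-1)-2\tilde\rho(r)+\tilde\rho(r+1).$$
Then $\tilde\rho(l)=\sum_{r=1}^{2U}\lambda_r(r-l)_+$ for all integers $l\ge0$, since both sides vanish for $l\ge2U$ and have equal second differences.

For $i,j\in[U]$, exactly $(r-|i-j|)_+$ of the shifts $s$ satisfy $i,j\in I(s,r)$. Also, $\tilde\rho=\rho$ on $[0,U]$. Substituting into (4) and using (3) proves the identity.

It remains to bound $\lambda_r$. For $x\ge2$,
$$\rho(x)=\frac{p(p-1)}2\int_{-1}^1(1-|y|)(x+y)^{p-2}\,dy,$$
so $|\rho^{(j)}(x)|\le C_px^{p-2-j}$ for $j=0,1,2$. The $j$-th derivative of $x\mapsto\chi(x/U)$ is $\mathcal O(x^{-j})$. Thus $|\tilde\rho''(x)|\le C_px^{p-4}$, which gives the bound for $r\ge3$. For $r\le2$, clearly $|\lambda_r|\le C_p$. ∎

### A.3 Proof of Proposition 3

Index the window by $1,\dots,l$, where $l\le r$.

**Stability.** We first show that, for nondecreasing vectors,
$$|\Psi(\tilde f,\tilde g)-\Psi(f,g)|\le6r\big(\|\tilde f-f\|_\Sigma+\|\tilde g-g\|_\Sigma\big).\tag{5}$$
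If $w$ is monotone and $\|w\|_\infty\le r$, summation by parts gives $|\langle w,v\rangle|\le3r\|v\|_\Sigma$.

The convex function $f\mapsto\sum_{i,j}|f_i-g_j|$ has the subgradient $w_i=\sum_j\operatorname{sgn}(f_i-g_j)$. When $f$ is nondecreasing, this vector is monotone and bounded by $r$. The subgradient inequalities at $f$ and at $\tilde f$ show that the function changes by at most $3r\|\tilde f-f\|_\Sigma$.

On nondecreasing vectors, $\frac12\sum_{i,j}|f_i-f_j|=\sum_i(2i-l-1)f_i$, which obeys the same bound. Exchanging the roles of $f$ and $g$ completes the proof of (5).

**Reconstruction.** Let $v=f-f'$ and $b\ge0$. The partial sums of $v-P_bv$ vanish at the ends of blocks. Hence
$$\|v-P_bv\|_\Sigma\le2(\lceil r2^{-b}\rceil-1)\|v\|_\infty\le2r2^{-b}\|v\|_\infty.$$
The partial sums of $P_bv$ interpolate those of $v$ linearly between block ends, so also $\|v-P_bv\|_\Sigma\le2\|v\|_\Sigma$.

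We now use the argument of Marshall (1970). Let $T$ and $T^f$ be the partial-sum sequences of $f'+P_bv$ and $f$, and let $\eta=\|T-T^f\|_\infty=\|v-P_bv\|_\Sigma$. The sequence $T^f-\eta$ is a convex minorant of $T$. So the greatest convex minorant of $T$ lies between $T^f-\eta$ and $T^f+\eta$. It starts at $0$, and is therefore the partial-sum sequence of $f^{(b)}$. Consequently,
$$\|f^{(b)}-f\|_\Sigma\le2\min\{r2^{-b}\|v\|_\infty,\|v\|_\Sigma\}.$$
For $b=-1$ the same bound follows from $\|v\|_\Sigma\le r\|v\|_\infty$. Argue likewise for $g$ and apply (5). ∎

### A.4 Proof of Proposition 4

The calculation is that of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Put $Z_\infty(\xi)=w_r\Psi(f,g)$. By Proposition 2 and the choice of $w_r$,
$$\mathbb E[Z_\infty\mid\theta]=(2/U)^p\,W_p^p(\pi_\theta\sharp\mu_n,\pi_\theta\sharp\nu_m).$$
The point $2\pi_\theta(x)/U-1$ lies in $[-1,1]$ and is within $2/U$ of $\theta^\top x$. By (1), and by the same argument for the coresets,
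$$|\mathbb EZ_\infty-SW_p^p(\mu_n,\nu_m)|+|\mathbb EZ_{-1}-SW_p^p(\mu',\nu')|\le C_p/U.\tag{6}$$

Restriction to a window at most doubles $\|\cdot\|_\Sigma$. Moreover, $|w_r|\le C_pHU^{1-p}r^{p-3}$. With $\tau=r/U\le2$, Proposition 3 gives
$$|Z_b-Z_\infty|\le C_pH\,\Delta_h(\theta)\,\tau^{p-1}\min\{2^{-b},h/\tau\}.$$
The minimum is at most $2^{-b(1-\kappa)}(h/\tau)^\kappa$. Since $\kappa\le p-1$ and $\kappa\le1/2$, we obtain
$$|Z_b-Z_\infty|\le C_pH\,\Delta_h(\theta)\,h^\kappa\,2^{-b/2},\qquad b\ge-1.\tag{7}$$

Let $V=H^2h^{2\kappa}\,\mathbb E_\theta\Delta_h(\theta)^2$. The double sum in Definition 1 has mean $\mathbb EZ_B-\mathbb EZ_{-1}$. By independence and (7), its variance is at most
$$\sum_{b=0}^B\frac{2^b}k\,C_pV2^{-b}=C_p\frac{(B+1)V}{k}.$$
Also by (7), $|\mathbb EZ_B-\mathbb EZ_\infty|\le C_p\sqrt{V/k}$. The first term of $\mathcal E_k$ has mean $SW_p^p(\mu',\nu')$ and standard deviation at most $2^pk^{-3/2}$. Combine these bounds with (6), using $H+B\le C\log k$. ∎

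### A.5 Proof of Theorem 1

Truncation keeps points and directions in $\mathbb B_1$ and moves each by at most $1/U$. Every projection moves by at most $2/U$, so by (1) the target changes by at most $C_pk^{-2}$. We apply Proposition 4 to the truncated points and directions. The memory was counted in Section 3.3.

**Sampling coresets.** Take $h=1$. Since $\|v\|_\Sigma\le U\|v\|_\infty$, the DKW inequality gives $\mathbb E\Delta_1(\theta)^2\le4/k$ for each fixed $\theta$. Average Proposition 4 over the coresets and use Jensen's inequality. This proves (i).

**Geometric coresets.** Since $(F_\theta)_i=\mu_n\{\theta^\top x<2i/U-1\}$, we have $\|F_\theta-F'_\theta\|_\infty\le D_0(\mu_n,\mu')$. Furthermore,
$$\sum_{i\le l}(F_\theta)_i=\int(l-\pi_\theta(x))_+\,d\mu_n(x).$$
The integrand exceeds $\frac U2(2l/U-1-\theta^\top x)_+$ by a number in $[0,1)$. Hence
$$\|F_\theta-F'_\theta\|_\Sigma\le\tfrac U2D_1(\mu_n,\mu')+1.$$
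The same bounds hold for $G_\theta$. Take $h=k^{-1/d}$, so that $1/(hU)\le k^{-3/2}$. Proposition 1 gives
$$\Delta_h(\theta)\le C_d\,k^{-\frac12-\frac1{2d}}\sqrt{\log k}\,\log(n+m).$$
The power of $k$ in the main term of Proposition 4 is then $-\frac\kappa d-1-\frac1{2d}=-1-\frac\gamma d$. The term $k^{-3/2}$ is no larger, because $\gamma/d\le1/2$. This proves (ii).

**Population error.** At each point, an empirical CDF has variance at most $1/(4n)$. Integrating over $[-1,1]$ gives $\mathbb EW_1(\theta\sharp\mu_n,\theta\sharp\mu)\le n^{-1/2}$. As in Nguyen (2025), inequality (1) now yields
$$\mathbb E|SW_p^p(\mu_n,\nu_m)-SW_p^p(\mu,\nu)|\le p2^{p-1}(n^{-1/2}+m^{-1/2}).\tag{8}$$
The triangle inequality finishes the proof. ∎

### A.6 Proof of Theorem 2

Constants in this proof depend only on $p$ and $d$. Let $e$ be the first coordinate vector. It suffices to prove the two terms of the bound separately.

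For the statistical term, take $\nu=\delta_0$ and $\mu=(1-u)\delta_0+u\delta_e$. Then $SW_p^p(\mu,\nu)=u\,\mathbb E|\theta_1|^p$. Le Cam's two-point bound with $u=\frac12$ and $u=\frac12+\frac1{4\sqrt n}$ gives error at least $cn^{-1/2}$. The same holds for $m$. The rest of the proof concerns the memory term.

**A difference formula.** Let $\psi(u)=p|u|^{p-1}\operatorname{sgn}u$, with $\psi(0)=0$. For real $x,y$,
$$|y-x|^p=\int(\mathbf 1\{x\le t\}-\mathbf 1\{y\le t\})\,\psi(y-t)\,dt.$$
Let $F,\tilde F,G$ be CDFs of distributions on $[-1,1]$. Substitute $x=F^{-1}(q)$ and $y=G^{-1}(q)$, and integrate over $q$. Do the same for $\tilde F$ and subtract. Since $F^{-1}(q)\le t$ is equivalent to $q\le F(t)$, we get
$$W_p^p(\tilde F,G)-W_p^p(F,G)=\int_{\mathbb R}\int_{F(t)}^{\tilde F(t)}\psi\big(G^{-1}(q)-t\big)\,dq\,dt.\tag{9}$$

**The hard instances.** Let $Q$ be a large integer, and put
$$N=Q^d,\qquad h=\frac1{2dQ},\qquad \mathcal Z=h[Q]^d\subset\mathbb B_{1/2},\qquad\Lambda=\frac{h^\gamma}N.$$
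We call the points of $\mathcal Z$ *sites*. Define the signed measure
$$\omega=\sum_{j=-d}^d\omega_j\delta_{jhe},\qquad\omega_j=(-1)^j4^{-d}\binom{2d}{d+j}.$$
Then $\sum_j\omega_j\exp(\mathrm ijy)=\sin^{2d}(y/2)$. In particular $\omega$ has mass zero, while $|\omega|$ has mass one. For $a\in[-1,1]^{\mathcal Z}$,
$$\alpha_a=\frac1N\sum_{z\in\mathcal Z}(|\omega|+a_z\omega)*\delta_z$$
is therefore a probability measure.

Let $K\ge1$ and $\ell\in[3dh,1/2]$ be parameters to be chosen. For a list $\zeta=(z_1,\dots,z_K)$ of *marked* sites, set
$$\mu_{a,\zeta}=\frac12\alpha_a+\frac1{2K}\sum_{i=1}^K\delta_{z_i},\qquad\nu_\zeta=\frac12\alpha_0+\frac1{4K}\sum_{i=1}^K(\delta_{z_i-\ell e}+\delta_{z_i+\ell e}).$$
Both are supported in $\mathbb B_1$. Write $f_\zeta(a)=SW_p^p(\mu_{a,\zeta},\nu_\zeta)$. This function is convex in $a$, because $\mu_{a,\zeta}$ is affine in $a$ and couplings can be mixed.

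**Step 1: $f_\zeta$ is $C\Lambda$-Lipschitz.** Factor $\omega=\omega^-*(\delta_0-\delta_{he})$. The measure $\omega^-$ is supported on $\{jhe:-d\le j<d\}$, has mass zero, and satisfies $|\widehat{\omega^-}(y)|=\frac12|\sin(hy_1/2)|^{2d-1}$.

Given $a,\tilde a$, put $v=\tilde a-a$ and $\tau=\sum_zv_z\,\omega^-*\delta_z$. Let $\Phi_\theta(t)=\tau\{x:\theta^\top x\le t\}$, which vanishes outside $[-1,1]$. Plancherel's theorem, polar coordinates and a rescaling by $h$ give
$$\mathbb E_\theta\|\Phi_\theta\|_2^2=C\int_{\mathbb R^d}\frac{|\hat\tau(y)|^2}{\|y\|^{d+1}}\,dy=C'h\int_{\mathbb R^d}\Big|\sum_zv_z\exp(-\mathrm iy^\top z/h)\Big|^2\,\frac{\sin^{4d-2}(y_1/2)}{\|y\|^{d+1}}\,dy.$$
Since $4d-2\ge d+1$, the last fraction is at most $C(1+\|y\|)^{-d-1}$. Its periodization over $2\pi\mathbb Z^d$ is therefore bounded. Parseval's identity yields
$$\mathbb E_\theta\|\Phi_\theta\|_2^2\le Ch\|v\|_2^2.\tag{10}$$

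Fix $\theta$, and let $F,\tilde F,G$ be the projected CDFs of $\mu_{a,\zeta},\mu_{\tilde a,\zeta},\nu_\zeta$. Then
$$\tilde F(t)-F(t)=\frac{\Phi_\theta(t)-\Phi_\theta(t-h\theta_1)}{2N}.$$
For $s\in[0,1]$, let $T_s=G^{-1}\circ((1-s)F+s\tilde F)$, with the convention $G^{-1}(0)=-1$. Put $g_s(t)=\psi(T_s(t)-t)$. The right side of (9) equals
$$\frac1{2N}\int_0^1\int_{-1}^1\Phi_\theta(t)\big(g_s(t)-g_s(t+h\theta_1)\big)\,dt\,ds.$$

The map $T_s$ is nondecreasing with values in $[-1,1]$, so $\int|T_s(t+h\theta_1)-T_s(t)|\,dt\le2h$. On $[-3,3]$, the function $\psi$ is Hölder continuous with exponent $\kappa$; for $\kappa=0$ we use only that it is bounded. As $2\kappa\le1$, Jensen's inequality gives
$$\int_{-1}^1|g_s(t)-g_s(t+h\theta_1)|^2dt\le C\int_{-1}^1\big(|T_s(t+h\theta_1)-T_s(t)|+h\big)^{2\kappa}dt\le Ch^{2\kappa}.$$
By Cauchy–Schwarz and (10),
$$|f_\zeta(\tilde a)-f_\zeta(a)|\le CN^{-1}h^{\kappa+1/2}\|v\|_2=C\Lambda\|v\|_2.$$

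**Step 2: $f_\zeta$ is correlated with the marked signs.** From now on, $a$ is uniform on $\{\pm1\}^{\mathcal Z}$ and $z_1,\dots,z_K$ are uniform on $\mathcal Z$, all independent.

Fix $a$, $\zeta$, an index $i$, and a direction $\theta$ with $\beta=|\theta_1|>0$. Put $t_0=\theta^\top z_i$. Let $F^\pm$ be the projected CDF of $\mu_{a,\zeta}$ with $a_{z_i}$ set to $\pm1$, and let
$$D=W_p^p(F^+,G)-W_p^p(F^-,G).$$
By the symmetry of $\omega$,
$$F^+(t)-F^-(t)=\frac{\Omega(t-t_0)}N,\qquad\Omega(t)=\sum_j\omega_j\mathbf 1\{jh\beta\le t\}.$$
Here $|\Omega|\le1$, and $\Omega$ vanishes outside $[-dh\beta,dh\beta]$.

*A bound that always holds.* For any signs, $\mu_{a,\zeta}$ can be transported to $\nu_\zeta$ by moves parallel to $e$ of length at most $\ell$. Thus $G(t-\ell\beta)\le F^\pm(t)\le G(t+\ell\beta)$. For $q$ strictly between $F^-(t)$ and $F^+(t)$, it follows that $|G^{-1}(q)-t|\le\ell\beta$. By (9),
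$$|D|\le2dp\,\beta^p\ell^{p-1}h/N.\tag{11}$$

*An exact value when $z_i$ is isolated.* Some coordinate of $\theta$ has modulus at least $d^{-1/2}$. Count sites along the grid lines in that coordinate. The fraction of sites in the slab $\{|\theta^\top x-t_0|\le2\ell\}$ is at most
$$\frac{4\ell\sqrt d/h+1}Q\le10d^{3/2}\ell.\tag{12}$$
Assume that $10d^{3/2}K\ell\le1/2$. Call $i$ *isolated* if no $z_{i'}$ with $i'\ne i$ lies in this slab.

Suppose $i$ is isolated. On a neighborhood of $[t_0-\ell,t_0+\ell]$, the other marked sites contribute the same constant $u$ to $F^+$, $F^-$ and $G$. Let $A$ be the projected distribution function of $\frac12\alpha_0$, and put
$$q_0=u+A(t_0-\ell\beta),\qquad q_1=u+A(t_0+\ell\beta).$$
By (12), $0\le q_1-q_0\le\frac1{4K}$. We have $G(t_0-\ell\beta)=q_0+\frac1{4K}$ and $G(t_0+\ell\beta)=q_1+\frac1{2K}$, and $G$ jumps by at least $\frac1{4K}$ at both points. Hence
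$$G^{-1}=t_0-\ell\beta\ \text{ on }(q_0,q_1],\qquad G^{-1}=t_0+\ell\beta\ \text{ on }\big(q_0+\tfrac1{2K},\,q_1+\tfrac1{2K}\big].$$

The projections of $\alpha_a$ and $\alpha_0$ can be coupled within distance $2dh\beta$, and $\ell\ge3dh$. For $|t-t_0|\le dh\beta$ this gives
$$F^\pm(t)-\tfrac1{2K}\mathbf 1\{t\ge t_0\}\in[q_0,q_1].$$
So $G^{-1}(q)=t_0+\ell\beta\operatorname{sgn}(t-t_0)$ almost everywhere in the domain of integration in (9). The integrand is then $-\varphi'(t-t_0)$, where $\varphi(t)=(\ell\beta-|t|)^p$. Integration by parts gives
$$D=-\frac1N\int\Omega\,\varphi'\,dt=\frac{\beta^p}N\sum_j\omega_j(\ell-|j|h)^p.$$

By Taylor's theorem, the sum equals $\ell^{p-1}h\,(pc_0+\mathcal O(h/\ell))$, where
$$c_0=-\sum_j\omega_j|j|=\frac1\pi\int_{\mathbb R}\frac{\sin^{2d}(y/2)}{y^2}\,dy>0.$$
Here we used $|j|=\frac1\pi\int_{\mathbb R}(1-\cos jy)y^{-2}dy$. Thus there are constants $A_0\ge3d$ and $c_1>0$ such that, if $\ell\ge A_0h$ and $i$ is isolated,
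$$D\ge c_1\beta^p\ell^{p-1}h/N.\tag{13}$$

*Averaging.* Given $\theta$ and $z_i$, the probability that $i$ is not isolated is at most $10d^{3/2}K\ell$, by (12). Define $\eta$ by $10d^{3/2}\eta=c_1/(2(c_1+2dp))$, and note that this number is below $1/2$. If $\ell\ge A_0h$ and $K\ell\le\eta$, then (11) and (13) give
$$\mathbb E[a_{z_i}f_\zeta(a)]=\tfrac12\mathbb ED\ge\frac{c_1}4\,\mathbb E|\theta_1|^p\,\frac{\ell^{p-1}h}N.$$
Choose
$$(K,\ell)=(1,\eta)\ \text{ if }p\ge\tfrac32,\qquad(K,\ell)=\Big(\Big\lfloor\frac\eta{A_0h}\Big\rfloor,A_0h\Big)\ \text{ if }p<\tfrac32.$$
For large $Q$, these choices meet all the conditions above. They also satisfy $1\le K\le Q$ and $\sqrt K\,\ell^{p-1}h\ge ch^\gamma$. With $Y=K^{-1/2}\sum_ia_{z_i}$, we conclude that
$$\mathbb E[Yf_\zeta(a)]\ge c_2\Lambda,\qquad\mathbb EY^2=1+\frac{K-1}N\le2.\tag{14}$$

**Step 3: a small state cannot retain this correlation.** Draw the samples from $\mu_{a,\zeta}$ and $\nu_\zeta$. For each sample from $\mu_{a,\zeta}$, a fair coin decides whether it comes from $\alpha_a$ or from the marked sites. Present first the $n_1$ samples that come from $\alpha_a$, then the remaining samples from $\mu_{a,\zeta}$, and then those from $\nu_\zeta$.

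Let $\Pi$ consist of $n_1$, the algorithm's random string, and its state after $n_1$ arrivals. The first two components are independent of $a$, so the mutual information satisfies $I(a;\Pi)\le S\log2$. The pair $(a,\Pi)$ is independent of $\zeta$. Given $(\Pi,\zeta)$, the output $\mathcal E$ is independent of $a$.

Put $\bar a_z=\mathbb E[a_z\mid\Pi]$. Pinsker's inequality and the independence of the signs give
$$\sum_z\mathbb E\bar a_z^2\le2\sum_zI(a_z;\Pi)\le2I(a;\Pi)\le2S.$$
By Jensen's inequality, $\mathbb E(N^{-1}\sum_z\bar a_z)^2\le1/N$. Expanding the square, and using $K\le Q$ and $d\ge2$, we obtain
$$\mathbb E\big(\mathbb E[Y\mid\Pi,\zeta]\big)^2=\mathbb E\Big(K^{-1/2}\sum_i\bar a_{z_i}\Big)^2\le\frac{2S}N+\frac{K-1}N\le\frac{2S}N+\frac1Q.\tag{15}$$

Let $M_\zeta$ be a median of $f_\zeta(a)$ given $\zeta$, and let $X=f_\zeta(a)-M_\zeta$. Step 1 and convex concentration give $\mathbb EX^4\le C\Lambda^4$. Since $\mathbb E[Y\mid\zeta]=0$, inequality (14) gives $\mathbb E[YX]\ge c_2\Lambda$.

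Let $\operatorname{clip}$ denote projection onto $[-J\Lambda,J\Lambda]$, where $J$ is a constant to be fixed. Set $\hat X=\operatorname{clip}(\mathcal E-M_\zeta)$ and $\epsilon=\mathbb E|\mathcal E-f_\zeta(a)|$. We have $|X-\operatorname{clip}X|\le X^2/(J\Lambda)$, and clipping is 1-Lipschitz. Therefore
$$\|X-\operatorname{clip}X\|_{L^2}\le C\Lambda/J,\qquad\|\hat X-\operatorname{clip}X\|_{L^2}^2\le2J\Lambda\epsilon.$$
Fix $J$ large, and then $c_3>0$ small. If $\epsilon\le c_3\Lambda$, Cauchy–Schwarz and (14) give $\mathbb E[Y\hat X]\ge c_2\Lambda/2$. On the other hand, conditional independence and (15) give
$$\mathbb E[Y\hat X]=\mathbb E\big[\mathbb E[Y\mid\Pi,\zeta]\,\hat X\big]\le J\Lambda\sqrt{2S/N+1/Q}.$$
These two bounds contradict each other when $Q=\lceil C_0S^{1/d}\rceil$ with $C_0$ sufficiently large. For this $Q$,
$$\epsilon>c_3\Lambda\ge c\,S^{-1-\gamma/d}.$$
Since $\epsilon$ is an average over $(a,\zeta)$, some fixed pair has at least this expected error. ∎

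### A.7 Proof of Corollary 1

Choose the constant $C_p\ge1$ so that the right side of (8) is at most $\epsilon/2$. An algorithm with error $\epsilon$ for either target then has population error at most $2\epsilon$. Theorem 2 gives the lower bound.

For the upper bound, let $k$ be the smallest power of two exceeding $C_{p,d}\big(\epsilon^{-1}\log^3(n+m)\big)^{d/(d+\gamma)}$, with a sufficiently large constant. Since $n+m\ge\epsilon^{-2}$, Theorem 1(ii) gives empirical error at most $\epsilon/2$, and hence population error at most $\epsilon$. The state has $\mathcal O_{p,d}(k\log(n+m))$ words of $\mathcal O_{p,d}(\log(n+m))$ bits each. ∎
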